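# The Rate–Delay Tradeoff of Opportunistic Coded Caching with Arbitrary Placement, for Small Caches and Intermittent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opportunistic scheduling lets coded caching serve users only when their channels are good. We determine the delay that this requires. There are $K$ users with distinct requests. Each stores a fraction $m$ of the library, and the transmitter knows the channel causally. Our main result concerns identically distributed intermittent fading, where a user is reachable in a slot with probability $p\le m$. For small $m$ and large $pK$, we find the optimal sum rate at every delay $D$, up to an additive $o(pK)$. It is the rate of serving the best $\log(pD)/\log(1/m)$ reachable users in each slot, each at its single-user capacity. The converse holds for every placement and every delivery code, including coded and nonlinear ones. We also treat Rayleigh fading with a fixed number of path-loss classes, any fixed $m$, and decentralized placement. There, approaching the optimal alpha-fair utility takes $2^{(H_2(m)+o(1))K}$ slots, where $H_2$ is the binary entropy. Both converses rest on a Chernoff-type inequality for polymatroids.

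## I. Introduction

Video delivery to many wireless users is limited by the shared downlink. Coded caching [2], [3] relieves this limit by making one transmission useful to a whole group of users. Opportunistic scheduling relieves it by transmitting to users at their fading peaks.

Destounis, Kobayashi, Paschos and Ghorbel [1] combined the two techniques. Their policy comes within $O(1/V)$ of the best alpha-fair utility with backlog $O(V)$, in a class of policies built on decentralized placement and XOR delivery. The number of users is fixed in that result, and the unrestricted problem is left open.

The two techniques compete for the same decision. The caches determine which groups can share a transmission, while the fading determines which group is worth serving. A scheduler can wait for the two to agree, but for large groups this takes very long. Coding across slots, reuse of overheard signals, or coded caches might avoid the wait. We therefore ask: *what rate can any code deliver within a given number of slots?*

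Our contributions, for causal channel knowledge and distinct requests, are as follows.

1) We find the whole rate–delay tradeoff to first order, with no restriction on placement or delivery (Theorem 3). The result holds for identically distributed intermittent fading with $p\le m$, small $m$ and large $pK$. In this regime, each additional user served per slot multiplies the delay by about $1/m$.

2) For the Rayleigh model and decentralized placement of [1], with a fixed number of user classes and any fixed $m$, we show that the delay exponent of the fair optimum is exactly $H_2(m)$ (Theorem 4). The delivery code is again arbitrary.

3) We prove a sampling inequality for polymatroids (Theorem 2). It takes the place of the counting arguments that are available when caches and codewords consist of identifiable bits.

### A. Related work

The policy of [1] is developed further in [4]. The threshold policies of [5], [6] run a complete coded delivery among the selected users, so their multicast gain is only about $m$ times the number selected. State-adaptive coded caching [7] serves all selected users at once, each at its own capacity, by a variant of Tuncel coding [8]. Its analysis lets the number of slots tend to infinity. Our achievable scheme is a threshold version of [7] with shared caches. The new content of this paper is in the converses.

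Delay on a noiseless link is studied in [10]. The closest published lower bound that we know is that of Shanmugam et al. [9], where a gain of order $g$ needs roughly $(1/m)^g$ packets per file. That bound assumes random uncoded placement and clique-cover delivery. Ours counts fading slots and allows any number of packets. For arbitrary placement, the general converse for the noiseless link [11] is tight within a factor of about two. We avoid this loss because for $p\le m$ the rate is limited by delay and by single-user capacity.

The proofs borrow several ideas:

- repeated demands against the same caches [2];
- cooperation among receivers [12];
- conditioning on random copies to reduce correlation [13];
- relaxed Wyner common information [14];
- uncrossing by submodularity [15];
- comparison of an adaptive sequence with a resampled one [16].

## II. System Model and Problem Formulation

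Logarithms are in base 2, $[K]=\{1,\dots,K\}$, and $C(h)=\log(1+hP)$.

### A. Fair file delivery with a deadline

A base station holds a library $W$ of $N$ independent uniform files of $F$ bits. User $k$ requests $\ell_k$ files. The requests are uniformly random, subject to all being distinct.

Delivery lasts $D$ slots of $T$ channel uses, and we call $D$ the *delay*. The rate of user $k$ is $r_k=\ell_kF/(DT)$. The objective is the average utility $\frac1K\sum_k g(r_k)$, where $g$ is an alpha-fair function as in [1]. We use only that $g$ is continuous, concave and strictly increasing on $[0,\infty)$.

### B. Transmission model

**Caching model.** Before the requests are drawn, user $k$ stores $Z_k$, an arbitrary function of $W$ with at most $mNF$ bits. *Decentralized placement* [3] is the special case in which a fraction $m^{|\mathcal I|}(1-m)^{K-|\mathcal I|}$ of each file is stored by exactly the users in $\mathcal I$. As in [1], we ignore the rounding of these sizes.

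**Downlink channel model.** In slot $t$, user $k$ receives $\sqrt{h_k(t)}\,\mathbf x(t)$ plus standard complex Gaussian noise, where $\|\mathbf x(t)\|^2\le PT$. The gains are independent across users and i.i.d. across slots. We consider two laws.

- *Intermittent fading.* With probability $1-p$ the gain is zero. Otherwise it is distributed as a fixed variable $\hat h>0$ with $\bar C=\mathbb E\,C(\hat h)<\infty$. This covers on–off channels and Rayleigh fading with blockage.
- *Rayleigh fading.* The gain $h_k$ is exponential with mean $\beta_k^2$. The users form a fixed number of classes of equal $\beta_k$, in fixed positive proportions.

**Encoding and decoding.** The input $\mathbf x(t)$ is any function of the library, the requests and $\mathbf h(1),\dots,\mathbf h(t)$. User $k$ decodes from its outputs, its cache, all requests and all gains. Shared randomness is allowed and is treated as part of the request vector.

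A code has *error probability* $P_e\le1/2$ if each requested file is decoded wrongly with probability at most $P_e$. We write $\bar P_e=P_e+H_2(P_e)$. The converses hold for all $N,F,T$, while the achievable schemes take them large.

### C. Relation to queueing policies

Consider a queueing policy as in [1]. Files are cached separately, admissions are bounded and driven by the channel states, and signals depend only on admitted files. Suppose that it has a stationary regime in which all admitted files are decoded, with mean delay at most $\bar D$ for every user.

Run it from stationarity for $\lceil\bar D/\theta\rceil$ slots, simulating the past with dummy files known to everyone. By Little's law, the expected number of files left pending is at most $\theta$ times the expected number admitted. Concatenate enough independent runs for each user's number of admissions to concentrate. Feed in the requests in random order, followed by dummies.

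The resulting code has error probability $O(\theta)$, relative rate loss $O(\theta)$, and $D=O(\bar D)$. The last constant depends only on $\theta$ and the peak-to-mean admission ratio. When that ratio is bounded, our lower bounds therefore apply to mean delay as well.

## III. Threshold Delivery Scheme

The scheme has a probability $q$ and an integer $w$ as parameters. Split the users into $K'=\lceil K/w\rceil$ groups of $w$, adding dummy users if needed. A user is *selected* when its gain is in the top $q$-quantile of its own law, with ties broken at random. It is *served* if no other user of its group is selected. Each group thus has a served user independently, with probability
$$m'=wq(1-q)^{w-1}.$$

We require $m'\le m$. The users of a group store the same content, given by decentralized placement of fraction $m'$ over the groups.

In each slot, every served user is sent fresh bits of those requested sub-files that are stored by exactly the other served groups. One codeword, indexed by the tuple of these messages, is transmitted. Each served user knows the other messages, so it can decode at any rate below $C(h_k(t))$ [7], [8]. Put
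$$r_k^\circ=\frac{(1-q)^{w-1}}{1-m'}\,\mathbb E\big[C(h_k)\mathbf 1\{k\text{ selected}\}\big].$$

**Lemma 1.** *Fix $\theta\in(0,1/4)$. Suppose that $1-m'$, $(1-q)^{w-1}$ and $q/\Pr(h_k>0)\le 1$ are bounded away from zero, and that*
$$qD\ge 2^{(1+\theta)K'H_2(m')}.$$
*Then rates $r_k\ge(1-4\theta)r_k^\circ$ are achievable, with $P_e\to0$ as $K'm'\to\infty$.*

*Proof.* Round the transmission rates down to finitely many values, losing at most a fraction $\theta$. Channel errors then vanish as $T\to\infty$.

Fix a user, and let $\pi(\mathcal I)$ be the probability that the other served groups form the set $\mathcal I$. The user needs $r_kDT(1-m')\pi(\mathcal I)$ bits of type $\mathcal I$. Before rounding, its mean supply of this type is $r_k^\circ T(1-m')\pi(\mathcal I)$ per slot.

Call $\mathcal I$ typical if $\pi(\mathcal I)\ge2^{-(1+\theta/2)K'H_2(m')}$. There are at most $2^{(1+\theta/2)K'H_2(m')}$ typical sets. In the first $(1-\theta)D$ slots, the expected number of times the user is served with each of them is $\Omega(2^{\theta K'H_2(m')/2})$. By Chernoff's bound and a union bound, all typical types receive at least $1-\theta$ times their mean supply, with probability tending to one.

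The atypical types form a fraction $e^{-\Omega(K'm')}$ of the demand. In each remaining slot, transmit to one served user chosen at random. On average this gives the user at least a fraction $\theta/(1+K'm')$ of its total nominal supply. By Chernoff's bound again, this covers the atypical types. ∎

## IV. Information Shared by a Random Sample

A *polymatroid* on a finite set $\Omega$ is a nondecreasing submodular function $f$ with $f(\emptyset)=0$. Write $f(X|U)=f(X\cup U)-f(U)$.

Suppose that we draw $j$ random sets and only then choose an $X$ that is well predicted by each of them. The next theorem says that $X$ is also predicted by a *core* $Q$ chosen before the draw. The size bound on the core does not depend on $j$.

**Theorem 2.** *For each $\delta\in(0,1/4]$ there is $z_0(\delta)>0$ with the following property. Let $f$ be a polymatroid, $G$ a random subset of $\Omega$, and $\bar f=\mathbb Ef(G)$. Let $0<z\le z_0$, let $2\delta<u<1$, and let $j\ge1/\delta$ be an integer. Then there is a random set $Q$ with $\mathbb Ef(Q)\le\delta\bar f/z$ such that*
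$$\mathbb Ef(X|Q)\le\frac{\frac1j\sum_{i=1}^j\mathbb Ef(X|G^i)}{(1-\delta)(1-u)}+z^{(u-2\delta)j}\,\frac{\bar f}{z}\tag{1}$$
*whenever $G^1,\dots,G^j$ are independent copies of $G$ and $(G^1,\dots,G^j,X)$ is independent of $Q$. The set $X$ may depend arbitrarily on the $G^i$.*

*Proof.* See Appendix A. ∎

## V. Performance Analysis

For intermittent fading, define
$$\xi=\frac{\max\{0,\log(pD)\}}{pK\log(1/m)},\qquad \Phi(\xi)=\inf_{c\ge0}\big\{\xi c+\mathbb E(C(\hat h)-c)^+\big\}.$$
For $\xi\le1$, $\Phi(\xi)$ is the contribution to $\bar C$ of the top $\xi$-quantile of $\hat h$. For $\xi\ge1$ it equals $\bar C$. The function $\Phi$ is concave and uniformly continuous.

**Theorem 3.** *Consider intermittent fading. Fix $P$, the law of $\hat h$, and $\epsilon>0$. For every sufficiently small $P_e>0$ there is $m_0>0$ such that the following hold for all $p\le m\le m_0$, all $K\ge1/(pm_0)$ and all $D$.*

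*(a) Every placement and delivery code with error probability $P_e$ satisfies*
$$\frac1K\sum_kr_k\le p\,(\Phi(\xi)+\epsilon).$$

*(b) An uncoded placement achieves $r_k\ge p\,(\Phi(\xi)-\epsilon)$ for all $k$, with error probability $P_e$.*

By concavity, the optimal average utility at delay $D$ lies between $g(p(\Phi(\xi)-\epsilon)^+)$ and $g(p(\Phi(\xi)+\epsilon))$, for every fairness parameter.

For Rayleigh fading, put
$$\gamma_k=\beta_k^2\ln\frac1m,\quad \mu_k=\mathbb E\big[C(h_k)\mathbf 1\{h_k\ge\gamma_k\}\big],\quad r_k^*=\frac{\mu_k}{1-m},\quad U^*=\frac1K\sum_kg(r_k^*).$$

**Theorem 4.** *Consider Rayleigh fading with decentralized placement and fixed $m\in(0,1)$.*

*(a) Fix $\epsilon>0$. For small enough $P_e$ and then large enough $K$, no code has average utility above $U^*+\epsilon$, and some code with $D\le2^{(H_2(m)+\epsilon)K}$ attains $U^*-\epsilon$.*

*(b) For every $c<H_2(m)$ there is $\epsilon>0$ such that, for large $K$, every code with $P_e\le\epsilon$ and average utility at least $U^*-\epsilon$ has $D>2^{cK}$.*

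Both converses follow the same plan. An efficient transmission is largely predictable from what each scheduled user stores, requests and has already heard. The scheduled users are a random sample. Unless $D$ is exponentially large, Theorem 2 then places the predictable part of all transmissions in one small core, which cannot carry the requested files.

One difficulty is that what users hear depends on the sample itself. We therefore apply Theorem 2 to the signals that the encoder would have sent under resampled channel states. Causality lets us transfer the bound to the real signals. The full proofs are in Appendices B–D.

## VI. Examples

For the on–off channel with on-capacity $\bar C$, Theorem 3 gives the optimal sum rate
$$\bar C\,\min\Big\{pK,\ \frac{\log(pD)}{\log(1/m)}\Big\}\pm\epsilon pK\qquad(pD\ge1).$$
Thus any fixed fraction $\varphi\in(0,1)$ of the full throughput requires $pD=(1/m)^{(\varphi+o(1))pK}$. Coded placement does not improve this exponent to first order.

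For Rayleigh fading of mean $\beta^2$ with blockage, and $\xi\le1$,
$$\Phi(\xi)=\int_0^\xi\log\big(1+P\beta^2\ln(1/v)\big)\,dv.$$

The simulations of [1] use two Rayleigh classes and $m=0.6$. For that system, Theorem 4 gives the exponent $H_2(0.6)\approx0.971$. Asymptotically, each added user nearly doubles the delay needed to approach $U^*$.

## VII. Conclusions

For small caches and intermittent fading with $p\le m$, waiting for the fading to match the cache contents is first-order optimal among all codes and placements. For Rayleigh fading with decentralized placement, it attains the optimal delay exponent.

The results are asymptotic, and the proofs give very small values for $m_0$ in Theorem 3 and for $\epsilon$ in Theorem 4(b). For Rayleigh fading we have found only the end point of the tradeoff. The rest of that curve, coded placement under Rayleigh fading, and noncausal channel knowledge remain open.

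## Appendix A: Proof of Theorem 2

If $\bar f=0$, take $Q=\emptyset$. Otherwise rescale so that $\bar f=z$. Put $\iota(A;B|U)=f(A|U)-f(A|U\cup B)$. This quantity is nonnegative, symmetric and nondecreasing in $A$ and $B$, and it obeys the chain rule. Adding a set $V$ to the conditioning raises it by at most $f(V|U)$.

A *summary* with parameters $(j,q,\lambda,\sigma,\rho)$, where $\sigma\ge0$, consists of three objects:

- an auxiliary random variable $\omega$;
- a set $Q$ determined by $\omega$;
- a rule that maps $(\omega,G^1,\dots,G^j)$ to a chain $M_1\supseteq\dots\supseteq M_q$.

It must satisfy
$$\frac qj\sum_{i=1}^jf(X|G^i)\ge\rho\sum_{a=1}^qf(X|Q\cup M_a)\tag{2}$$
for all values of the arguments and all $X$. It must also satisfy
$$\mathbb Ef(M_a|Q)\le\lambda^{a-\sigma}\tag{3}$$
when the $G^i$ are independent copies of $G$, independent of $\omega$. We set $M_a=\emptyset$ for $a>q$. Both properties survive an enlargement of $\omega$ and $Q$.

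### A. Merging two summaries

Take two summaries with the same $\omega$, $Q$, $\lambda$ and ratio $q/j$. Apply them to disjoint samples, obtaining chains $M,M'$ of lengths $q,q'$. Let $\bar q\ge q+q'$, put $\eta=\bar q^{-2}$, and assume $\lambda\le1/(2\bar q^3)$. We construct a summary with parameters
$$\big(j+j',\ q+q',\ \lambda,\ \sigma+\sigma'+2,\ (1-\eta)\min(\rho,\rho')\big),$$
while raising $\mathbb Ef(Q)$ by at most $q\eta$.

*Enlarging the core.* For each $a\le q$ let $n_a=\lceil\eta\lambda^{\sigma-a}\rceil$. Draw a number uniformly from $\{0,\dots,n_a-1\}$. Add that many copies of $M_a$ to $Q$, each computed from the same $\omega$ and fresh samples. Call the result $Q'$. By (3), $\mathbb Ef(Q'|Q)\le q\eta$.

Given $\omega$, the actual $M_a$ is distributed as the next copy, independently of $M'$. The chain rule over $n_a$ copies therefore gives
$$\mathbb E\,\iota(M_a;M'_{a'}|Q')\le\frac{\mathbb Ef(M'_{a'}|Q)}{n_a}\le\frac{\lambda^{a+a'-\sigma-\sigma'}}{\eta}.\tag{4}$$

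*The new chain.* Define
$$\Sigma_c(U)=\sum_{a=1}^cf(M_a\cup M'_{c+1-a}|U),\qquad\Delta_c=\Sigma_c-\Sigma_{c-1}.$$
Expanding the unions gives
$$\Delta_c(U)=f(M_c|U)+f(M'_c|U)+\sum_{a=1}^{c-1}\iota(M_a;M'_{c-a}|U)-\sum_{a=1}^{c}\iota(M_a;M'_{c+1-a}|U).\tag{5}$$
Each subtracted term with $a<c$ is at most the corresponding added term. The last one is at most $f(M_c|U)$. Hence $\Delta_c\ge0$.

Set $U_{q+q'+1}=Q'$. For $c=q+q',\dots,1$, let $U_c$ minimize $\Delta_c(U)+\eta f(U)$ over all $U\supseteq U_{c+1}$. The sets $U_c$ form the new chain.

*Property (3).* Let $x_c=\mathbb Ef(U_c|Q')$. Comparing $U_c$ with $U_{c+1}$ gives $\eta f(U_c|U_{c+1})\le\Delta_c(U_{c+1})$. Drop the last sum in (5) and use (3) and (4):
$$x_c\le x_{c+1}+\frac1\eta\Big[2\lambda^{c-\sigma-\sigma'}+(c-1)\Big(\frac{\lambda^{c-\sigma-\sigma'}}\eta+x_{c+1}\Big)\Big]\le\bar q^3x_{c+1}+2\bar q^5\lambda^{c-\sigma-\sigma'}.$$
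Downward induction yields $x_c\le4\bar q^5\lambda^{c-\sigma-\sigma'}\le\lambda^{c-\sigma-\sigma'-2}$.

*Property (2).* Fix $X$ and put $\Pi_c(U)=\sum_{a=1}^cf(X|U\cup M_a\cup M'_{c+1-a})$. Then
$$\Sigma_c(U)-\Sigma_c(U\cup X)=c\,f(X|U)-\Pi_c(U).$$
Minimality gives $\Delta_c(U_c)-\Delta_c(U_c\cup X)\le\eta f(X|U_c)$. It follows that
$$\Pi_c(U_{c+1})\ge\Pi_c(U_c)\ge\Pi_{c-1}(U_c)+(1-\eta)f(X|U_c).$$
Sum over $c$. For $c=q+q'$, each union in $\Pi_c$ reduces to one member of one of the two chains. We obtain
$$\sum_{a\le q}f(X|Q'\cup M_a)+\sum_{a\le q'}f(X|Q'\cup M'_a)\ge(1-\eta)\sum_cf(X|U_c).$$
Together with (2) for the two given summaries, this proves (2) for the new one.

### B. Iteration

Let $q_0=2\lceil2/\delta\rceil$ and $z_0=q_0^{-7q_0}$. Start with $Q=\emptyset$ and $M_1=\dots=M_{q_0}=G^1$. This is a summary with parameters $(1,q_0,z^{1/q_0},0,1)$.

A *round of order $b$*, where $4\le b\le q_0$, has two steps.

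1. Merge $b$ copies of the current summary one at a time, with $\bar q=bq$.
2. Keep only the odd-numbered members of the chain. This preserves (2) and replaces $(q,\lambda,\sigma)$ by $(q/2,\lambda^2,(\sigma+1)/2)$.

A round takes $q$ to $bq/2\in[2q,q^2]$ and squares $\lambda$. It therefore preserves $\lambda\le q^{-7}$, which implies the condition for merging. It also preserves $\lambda^q=z^j$.

In one round, $\sigma/q$ grows by at most $2/q$, $\mathbb Ef(Q)$ grows by at most $1/q$, and $\rho$ falls by at most $1/q$. Since $q$ at least doubles, we always have
$$\sigma\le\delta q,\qquad\mathbb Ef(Q)\le\delta,\qquad\rho\ge1-\delta.$$

Given $j$, let $i$ be maximal with $4^i\le\delta j$, and let $b=\lfloor j/4^i\rfloor\in[4,q_0]$. Perform $i$ rounds of order 4 and then one of order $b$. The resulting summary uses $j'=b4^i\in[(1-\delta)j,j]$ samples. Apply it to $j'$ of the $G^i$, chosen at random.

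Let $a=\lceil uq\rceil$. Keeping only the terms of index at least $a$ in (2), we get
$$\frac1j\sum_i\mathbb Ef(X|G^i)\ge(1-\delta)(1-u)\big[\mathbb Ef(X|Q)-\mathbb Ef(M_a|Q)\big].$$
By (3), $\mathbb Ef(M_a|Q)\le z^{(u-\delta)j'}\le z^{(u-2\delta)j}$. This proves (1). ∎

## Appendix B: Lemmas for Arbitrary Codes

Run the code for $L$ independent request vectors, with the same library, caches and channel gains. Stack the $L$ inputs of each slot. Let $A_k$ consist of $Z_k$ and all files requested by user $k$ in these runs. For a set $S$ of users, a subscript $S$ denotes the union over $S$, and $\ell_S=\sum_{k\in S}\ell_k$.

An *observation at gain $a$* is $\sqrt a$ times a stacked input, plus fresh standard noise. For a finite set $U$ of observations and functions of $W$, put
$$f(U)=I(W;U).$$
The elements are conditionally independent given $W$, so $f$ is a polymatroid. If $A$ consists of functions of $W$, then $I(A;U)=f(U)-f(U|A)$. Information is computed for fixed requests and gains, and $\mathbb E$ averages over them.

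**Lemma 5.** *If the outputs of each user in $S$ can be simulated from $U$, then*
$$\mathbb E\,I(A_S;U)\ge L\ell_SF\Big(1-|S|m-\frac{(L-1)\ell_S}{2N}-\bar P_e\Big).$$

*Proof.* Let $W_S$ be the files requested by $S$. Each file belongs to $W_S$ with probability
$$\phi=1-\Big(1-\frac{\ell_S}N\Big)^L\ge\frac{L\ell_S}N\Big(1-\frac{(L-1)\ell_S}{2N}\Big).$$
The chain rule gives $\mathbb EH(W_S|Z_S)\ge\phi H(W|Z_S)\ge\phi NF(1-|S|m)$. Fano's inequality gives $\mathbb EH(W_S|Z_S,U)\le L\ell_SF\bar P_e$. Subtract the second bound from the first. ∎

If $Y$ observes some slots at gains $a_t$, define its *deficiency* by
$$d(Y|U)=LT\sum_tC(a_t)-f(Y|U)\ge0.$$

**Lemma 6.** *Let $Y'$ observe the same slots at gains $a'_t\ge a_t$, where $a_t'>0$. If $\frac{a_t(1+a'_tP)}{a'_t(1+a_tP)}\le\tau$ for all $t$, then $d(Y|U)\le\tau\,d(Y'|U)$. The value $\tau=1$ is always allowed.*

*Proof.* For one slot, write $f(Y'|U)=LT\log(1+a'P_0)$ with $0\le P_0\le P$. The conditional entropy power inequality [17] gives $f(Y|U)\ge LT\log(1+aP_0)$. Hence
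$$d(Y|U)\le LT\log e\int_{P_0}^P\frac{a\,ds}{1+as}\le\tau LT\log e\int_{P_0}^P\frac{a'\,ds}{1+a's}=\tau\,d(Y'|U).$$
For several slots, expand $d(Y|U)$ by the chain rule. Replacing the past of $Y$ by the past of $Y'$ can only increase each term. Then apply the one-slot bound. ∎

Now let $\mathcal J_t\subseteq[K]$ be a set of *active* users. It is determined by $\mathbf h(t)$ and contains each user independently with probability $p$. Fix a gain $\gamma$, and let $O_t$ observe slot $t$ at that gain, so that $f(O_t)\le n:=LT\,C(\gamma)$. Put
$$Y_k=\{O_t:k\in\mathcal J_t\},\qquad B_k=A_k\cup Y_k.$$

For every $t$ and $\mathcal J\subseteq[K]$, independently draw a gain vector conditioned on having active set $\mathcal J$. Let $O_{t,\mathcal J}$ observe, at gain $\gamma$, the input that would be sent if this vector followed the real $\mathbf h(1),\dots,\mathbf h(t-1)$. The requests, the real gains and these alternative gains form the *environment*. Given the environment, the ground set of $f$ is finite.

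Finally, draw independent copies $\mathcal J'_t$ of $\mathcal J_t$, independent of the environment, and put $O'_t=O_{t,\mathcal J'_t}$. Causality gives the following property.

**(P)** Given the requests and all draws for slots before $t$, the pairs $(\mathcal J_t,O_t)$ and $(\mathcal J'_t,O'_t)$ have the same law.

**Lemma 7.** *For any family $\mathcal X$ of user sets, any $\delta\in(0,1]$ and any random set $Q$,*
$$\mathbb Ef(\{O_t:\mathcal J_t\in\mathcal X\})\le(1+\delta)\Big(\frac{\mathbb Ef(Q)}\delta+\sum_t\mathbb E\big[\mathbf 1\{\mathcal J'_t\in\mathcal X\}f(O'_t|Q)\big]\Big).$$

*Proof.* Let $X$ be the set on the left. Form $X'$ by keeping each $O'_t$ with $\mathcal J'_t\in\mathcal X$ independently with probability $\delta$. Let $X_t$ and $X_t'$ denote the parts in slot $t$. By submodularity,
$$f(X)\le f(X')+\sum_tf(X_t|X_{<t}\cup X'_{<t}).$$
By (P), the $t$-th summand has mean
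$$\delta^{-1}\mathbb Ef(X'_t|X_{<t}\cup X'_{<t})\le\delta^{-1}\mathbb Ef(X'_t|X'_{<t}).$$
Thus $\mathbb Ef(X)\le(1+1/\delta)\mathbb Ef(X')$. Now use $f(X')\le f(Q)+\sum_tf(X'_t|Q)$. ∎

**Lemma 8.** *For each environment, let sets $G(k_1,\dots,k_b)$ and functions $c_k\ge0$ satisfy*
$$f(X|G(k_1,\dots,k_b))\le\frac1b\sum_ic_{k_i}(X)\quad\text{for all }X.$$
*Let $\bar G=\mathbb Ef(G)$ for independent uniform users $k_i$, and put*
$$\Theta=\frac1K\sum_{k,t}\mathbb E\big[\mathbf 1\{k\in\mathcal J'_t\}c_k(O'_t)\big].$$
*Take $\delta,z,u,j$ as in Theorem 2. Let $\psi$ be the probability that $jb$ independent uniform users take at most $w\ge1$ distinct values. Then there is a random $Q$, drawn independently of the $\mathcal J'_t$, with $\mathbb Ef(Q)\le\delta\bar G/z$ and*
$$\sum_t\mathbb E\Big[\frac{|\mathcal J'_t|}K\mathbf 1\{|\mathcal J'_t|\ge w\}f(O'_t|Q)\Big]\le\frac\Theta{(1-\delta)(1-u)}+\frac{pD}\psi z^{(u-2\delta)j}\frac{\bar G}z.$$
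*The same holds with $f(\cdot|B)$ in place of $f$, for any set $B$ determined by the environment.*

*Proof.* Fix the environment and take $Q$ from Theorem 2. Fix $t$ and a size $v\ge w$.

Draw $jb$ independent uniform users. They define $j$ independent copies of $G$. Let $\mathcal E$ be the event that they take at most $v$ values, so $\Pr(\mathcal E)\ge\psi$. On $\mathcal E$, choose $\mathcal J$ uniformly among the $v$-sets containing them, and let $X=\{O_{t,\mathcal J}\}$. Otherwise let $X=\emptyset$.

By symmetry, given $\mathcal E$ the set $\mathcal J$ is a uniform $v$-set. Given also $\mathcal J$, each drawn user is uniform on $\mathcal J$. Dividing (1) by $\Pr(\mathcal E)$ gives, for a uniform $v$-set $\mathcal J$,
$$\mathbb Ef(O_{t,\mathcal J}|Q)\le\frac{\mathbb E\,\frac1v\sum_{k\in\mathcal J}c_k(O_{t,\mathcal J})}{(1-\delta)(1-u)}+\frac{z^{(u-2\delta)j}}\psi\,\frac{\bar f}z.$$
Multiply by $(v/K)\Pr(|\mathcal J'_t|=v)$, sum over $v$ and $t$, and average over the environment. Only the polymatroid axioms were used, which gives the last claim. ∎

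## Appendix C: Proof of Theorem 3

### A. Converse

A user is active when its gain is nonzero. Let $\Gamma=pDn$, which bounds $\mathbb Ef(Y_k)$.

**Lemma 9.** *Fix $a>0$ and $\theta\in(0,1)$, and suppose that $\frac1K\sum_k\mathbb Ef(A_k)\le a\Gamma$. Let $p\le m$, with $m$ small and $pK$ large in terms of $a$ and $\theta$. Then, for some $1\le s\le\theta/m$, the set $S$ formed by $s$ independent uniform users satisfies*
$$\mathbb E\,I(A_S;Y_S)\le\min\{1,\xi+\theta\}\,s\Gamma.$$

*Proof.* Define the normalized received information and interference by
$$v(s)=\frac{\mathbb Ef(Y_S)}{s\Gamma},\qquad y(s)=\frac{\mathbb Ef(Y_S|A_S)}{s\Gamma}.$$
Then $0\le y(s)\le v(s)\le1$, and we must bound $v(s)-y(s)$. We may assume $\xi+\theta<1$. Put
$$\delta=\frac\theta{14},\quad u=\xi+5\delta,\quad R=\Big\lceil\frac{a+1}{\delta^2}\Big\rceil,\quad i_0=\Big\lceil\frac1\delta\Big\rceil.$$
Consider the scales $s_i=R^i\lfloor\delta R^{-i_0}/m\rfloor$ for $0\le i\le i_0$. All are at most $\delta/m$ and at least a constant times $1/m$. We claim that consecutive scales $s$ and $s'=Rs$ satisfy
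$$y(s)\ge(1-u)\,v(s')-8\delta.\tag{6}$$

Since $y$ takes values in $[0,1]$, some consecutive pair has $y(s')\ge y(s)-\delta$. For that pair, (6) gives $v(s')-y(s')\le u+9\delta=\xi+\theta$. It remains to prove (6).

*The core.* Add to the environment a set $S_0$ formed by $s-1$ independent uniform users. Apply Lemma 8 to $f(\cdot|B_{S_0})$, with
$$b=1,\quad G(k)=B_k,\quad c_k(X)=f(X|B_k\cup B_{S_0}),\quad z=\frac{a+1}{\delta s'},\quad j=w=\lceil(1-\delta)pK\rceil.$$
Then $\psi=1$ and $\bar G/z\le\delta s'\Gamma$. Also $\mathbb Ef(B_{S_0})\le s(a+1)\Gamma\le\delta^2s'\Gamma$. So $Q^+=Q\cup B_{S_0}$ satisfies $\mathbb Ef(Q^+)\le2\delta^2s'\Gamma$.

For small $m$ we have $z\le\min\{z_0,m^{1-\delta}\}$. Since $(\xi+3\delta)(1-\delta)^2\ge\xi+\delta$,
$$s'pD\,z^{(u-2\delta)j}\le m^{-1-\xi pK+(\xi+\delta)pK}\le1.\tag{7}$$

*The prediction error.* Let $S$ consist of $S_0$ and one more uniform user $k$. Let $N_t$ count the active users among these $s$ draws, with multiplicity. Reduce the conditioning in $\Theta$ to $A_S$ and the part $Y_S^{<t}$ of $Y_S$ before slot $t$. Property (P) and the symmetry of the $s$ draws give
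$$\Theta\le\frac1s\sum_t\mathbb E\big[N_t\,f(O_t|A_S\cup Y_S^{<t})\big].$$
We have $N_t\le\mathbf 1\{N_t\ge1\}+N_t(N_t-1)$ and $\mathbb EN_t(N_t-1)\le s^2(p^2+p/K)\le2s^2p^2$. By the chain rule,
$$\Theta\le(y(s)+2sp)\Gamma\le(y(s)+2\delta)\Gamma.$$

*The real signals.* Let $S'$ be formed by $s'$ fresh independent uniform users. Given $S'$, apply Lemma 7 to $Q^+$ and the family of sets that meet $S'$. A given set $\mathcal J$ meets $S'$ with probability at most $s'|\mathcal J|/K$.

For large $pK$ we have $\Pr(|\mathcal J'_t|<w)\le\delta$. Slots with $|\mathcal J'_t|<w$ then contribute at most $\delta s'\Gamma$ to the sum in Lemma 7. Lemma 8 and (7) bound the other slots. Dividing by $s'\Gamma$,
$$v(s')\le(1+\delta)\Big(2\delta+\frac{y(s)+2\delta}{(1-\delta)(1-u)}+\delta+\delta\Big).$$
Multiply by $(1-u)(1-\delta)/(1+\delta)$ and use $v(s')\le1$. This gives (6). ∎

We now prove part (a). Let $\bar r$ and $\bar\ell$ be the averages of the $r_k$ and the $\ell_k$. We may assume $\bar r\ge\epsilon p$. Take a small $\theta$, and let $\bar P_e\le\theta$.

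Lemma 5 with $L=1$ and one user gives $r_k(1-m-\bar P_e)\le p\bar C$. Hence $r_k\le2p\bar C$ and $\ell_k\le2\bar C\bar\ell/\epsilon$.

Choose $L=\lceil mN/\bar\ell\rceil$. Since $\bar\ell\le N/K\le mN$, we have $mN\le L\bar\ell\le2mN$. This choice makes a user's total demand comparable to its cache, so that no assumption on the cache's structure is needed:
$$\frac1K\sum_kf(A_k)\le mNF+L\bar\ell F\le2\bar rLDT.$$

Put $\xi'=\min\{1,\xi+\theta\}$. Choose $\gamma$ so that $C(\gamma)$ exceeds by $\theta$ a minimizer in the definition of $\Phi(\xi')$. Then $\Gamma\ge\theta pLDT$, and Lemma 9 applies with $a=4\bar C/\theta$. Let $s$ and $S$ be as in that lemma.

Let $E_k$ consist of observations at gains $(h_k(t)-\gamma)^+$. In active slots, $Y_k\cup E_k$ is equivalent to one observation at gain $\max\{h_k(t),\gamma\}$. The outputs of user $k$ can therefore be simulated from it. Lemma 6 with $\tau=1$ gives
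$$\mathbb Ef(E_k|Y_k)\le pLDT\,\mathbb E(C(\hat h)-C(\gamma))^+.$$
Consequently,
$$\mathbb E\,I(A_S;Y_S\cup E_S)\le spLDT\big[\xi'C(\gamma)+\mathbb E(C(\hat h)-C(\gamma))^+\big]\le spLDT\,(\Phi(\xi')+\theta).$$

For a lower bound, note that $|S|m\le\theta$, that $L\ell_S/(2N)\le2\bar C\theta/\epsilon$, and that $\mathbb E\ell_S\ge s\bar\ell(1-s/K)\ge s\bar\ell(1-\theta)$. Lemma 5 then yields
$$\bar r\,(1-\theta)\big(1-2\theta-2\bar C\theta/\epsilon\big)\le p\,(\Phi(\xi+\theta)+\theta).$$
By uniform continuity of $\Phi$, a small enough $\theta$ proves (a). ∎

### B. Achievability

We may assume $\Phi(\xi)>\epsilon$, so that $\xi$ is bounded away from zero. In Lemma 1, take
$$q=(1-2\theta)p\min\{\xi,1\},\qquad w=\lfloor m/q\rfloor.$$
Then $(1-q)^{w-1}\ge1-m$ and $m/4\le m'\le m$. Moreover,
$$K'm'\ge qK/2,\qquad K'H_2(m')\le(qK+1)\log(4e/m).$$
Since $\log(qD)=\xi pK\log(1/m)-O(1)$, the hypothesis of Lemma 1 holds for small $m$ and large $pK$. By concavity of $\Phi$, $r_k^\circ\ge(1-m)(1-2\theta)p\Phi(\xi)$. A small $\theta$ proves (b). ∎

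## Appendix D: Proof of Theorem 4

Achievability is Lemma 1 with $w=1$ and $q=m$. Write $\nu=DT$. By Lemma 5, all rates are bounded by a constant when $P_e$ is small.

### A. The optimal utility

Take $L=1$ and any set of $K_1\to\infty$ users from one class. Write $\mu=\mu_k$ and $C_*=C(\gamma_k)$ for this class. A bar denotes the expectation of the average over these users.

Condition all information on the library bits stored by more than $mK_1+K_1^{3/4}$ of these users. Such bits form a fraction $o(1)$ of each file, so the bracket in Lemma 5 changes by $o(1)$. Every other bit lies in at most $(m+o(1))K_1$ of the sets $A_k$.

Let $V$ observe all slots at gain $\gamma_k$. Order the bits and give each one the weight $I(\text{bit};V\mid\text{earlier bits})$. The weights sum to $f(V)$. By independence of the bits, $I(A_k;V)$ is at most the weight of $A_k$. Hence
$$\overline{f(V|A_k)}\ge(1-m-o(1))\,\mathbb Ef(V).\tag{8}$$

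Let $V_k$ observe all slots at gains $\max\{h_k(t),\gamma_k\}$. The mean of $C(\max\{h_k,\gamma_k\})$ is $\mu+(1-m)C_*$. Lemma 6 gives $\mathbb Ef(V_k)\le\mathbb Ef(V)+\nu(\mu-mC_*)$. Also $f(V_k|A_k)\ge f(V|A_k)$. Therefore
$$\overline{I(A_k;V_k)}\le\nu(\mu-mC_*)+(m+o(1))\,\mathbb Ef(V)\le\nu(\mu+o(1)).\tag{9}$$
By Lemma 5, the average rate of these users is at most $\mu/(1-m-\bar P_e)+o(1)$. Apply this to each class and use concavity of $g$. This proves (a).

### B. Near-optimal codes create little interference

Suppose that (b) fails. Then there are codes with $K\to\infty$, $P_e\to0$, utility at least $U^*-o(1)$, and $D\le2^{cK}$.

The bound just proved holds for every growing subset of a class. So only $o(K)$ users exceed $r_k^*$ by any fixed amount. Since $g$ is strictly increasing, all but $o(K)$ users then have $r_k=r_k^*+o(1)$.

Consider only those users, call their number $K$, and increase $c$ slightly, keeping $c<H_2(m)$. From now on, condition all information on the heavily stored bits of every class.

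Fix $p\in(m,1)$. Call user $k$ active when $h_k(t)\ge\beta_k^2\ln(1/p)$, a threshold below $\gamma_k$. Let $\tilde V_k$ be the part of $V_k$ in active slots. Let $V_k^\circ$ consist of $\tilde V_k$ and observations of the other slots at their true gains.

Work within one class. Lemma 5 and (9) force $\mathbb Ef(V)\ge\nu(C_*-o(1))$. Then (8) gives $\overline{d(V_k|A_k)}\le\nu(\mu+o(1))$.

The outputs of user $k$ can be simulated from $V_k^\circ$, and $I(A_k;V_k^\circ)\le d(V_k^\circ|A_k)$. Apply Lemma 6 to the inactive slots, given $A_k\cup\tilde V_k$. For a constant $\tau<1$, we obtain
$$\nu(\mu-o(1))\le\overline{d(V_k^\circ|A_k)}\le(1-\tau)\,\overline{d(\tilde V_k|A_k)}+\tau\,\overline{d(V_k|A_k)}.$$
Thus $\overline{d(\tilde V_k|A_k)}\ge\nu(\mu-o(1))$. The capacity term in this deficiency has mean $\nu(\mu+(p-m)C_*)$. So
$$\overline{f(\tilde V_k|A_k)}\le\nu\big((p-m)C_*+o(1)\big).$$

Now use the construction of Appendix B with $\gamma=\min_k\gamma_k$. In each run, $Y_k$ is a degraded version of $\tilde V_k$. By subadditivity over the runs, for every $L$,
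$$\zeta:=\frac1{KL\nu}\sum_k\mathbb Ef(Y_k|A_k)\le(p-m)\max_kC(\gamma_k)+o(1).\tag{10}$$

### C. Short codes create more interference

*Parameters.* Choose $\theta\in(0,1/2)$ with $H_2(m)-H_2(\theta)>c$, and let $R=\ln(2/\theta)$. Then choose small $\delta,\kappa>0$ such that $m+3\kappa<1$, $\kappa\max_kr_k^*<mC(\gamma)/2$, and
$$H_2((1-\delta)m)-H_2(\theta)+R\big[\log((1-\delta)m)-(1-3\delta)\log(m+3\kappa)\big]>c.\tag{11}$$
Let $\ell=\max_k\ell_k=O(N/K)$ and $L=\lceil\kappa N/\ell\rceil$. For large $K$, $\kappa N\le L\ell\le2\kappa N$.

*A lower bound.* Let $O=\{O_1,\dots,O_D\}$, and take a user with $\gamma_k=\gamma$. Lemmas 5 and 6 give, for large $K$,
$$\frac{\mathbb Ef(O)}{L\nu}\ge r_k^*(1-m-\kappa)-(\mu_k-mC(\gamma))-o(1)\ge\frac{mC(\gamma)}2.\tag{12}$$

*The sets $G$.* Regard each $A_k$ as a set of library bits. For users $k_1,\dots,k_b$, let $A=\bigcap_iA_{k_i}$. Since $f$ is submodular, and additive on bits, $\sum_if(U|A_{k_i})\ge f(U|A)$ for every $U$.

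Let $U$ minimize $\sum_if(U|B_{k_i})-\frac12f(U|A)$, and put $G=A\cup U$. Compare $U$ with $\emptyset$, using $f(U|B_k)\ge f(U|A_k)-f(Y_k|A_k)$. Then compare $U$ with $U\cup X$. The two comparisons give
$$f(U|A)\le2\sum_if(Y_{k_i}|A_{k_i}),\qquad f(X|G)\le2\sum_if(X|B_{k_i}).$$
Lemma 8 therefore applies with $c_k=2b\,f(\cdot|B_k)$. By (P) and the chain rule, $\Theta\le2b\zeta L\nu$.

A given file is requested by each of $i$ given distinct users with probability at most $(2\kappa)^i$, because these requests must occur in different runs. Repeated users have probability $o(1)$. Hence
$$\bar G\le NF\big((m+2\kappa)^b+o(1)\big)+2b\zeta L\nu,\qquad NF\le\frac{\max_kr_k}\kappa L\nu.$$

*The number of samples.* Take a constant $b$ with $z=(m+3\kappa)^b\le z_0(\delta)$. Put
$$u=1-\delta,\qquad j=\lceil RK/b\rceil,\qquad w=\lceil(1-\delta)mK\rceil.$$
Suppose that $jb$ uniform users all fall in a given $w$-set. They then miss at most $Ke^{-R}=\theta K/2$ of its members on average. So they miss at most $\theta K$ with probability at least $1/2$. Any outcome arises in this way from at most $2^{H_2(\theta)K}$ different $w$-sets. Therefore
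$$\psi\ge\frac12\binom Kw\Big(\frac wK\Big)^{jb}2^{-H_2(\theta)K}.$$
By (11), $Dz^{(u-2\delta)j}\le\psi$ for large $K$.

*Conclusion.* We have $w/K\ge m/2$ and $\Pr(|\mathcal J'_t|<w)\to0$. Use Lemma 8, and then Lemma 7 with parameter 1 and the family of all user sets:
$$\mathbb Ef(O)\le\frac6m\,\frac{\bar G}z+\frac{8\Theta}{m\delta}+o(L\nu).$$
Substituting the bounds on $\bar G$ and $\Theta$,
$$\frac{\mathbb Ef(O)}{L\nu}\le\frac{6\max_kr_k^*}{m\kappa}\Big(\frac{m+2\kappa}{m+3\kappa}\Big)^b+\Big(\frac{12b}{mz}+\frac{16b}{m\delta}\Big)\zeta+o(1).$$
Choose $b$ so that the first term is below $mC(\gamma)/8$. None of $\theta,\delta,\kappa,b$ depends on $p$. By (10), we can therefore choose $p$ so close to $m$ that the second term is eventually below $mC(\gamma)/8$ as well. This contradicts (12). ∎

## References

[1] A. Destounis, M. Kobayashi, G. Paschos, and A. Ghorbel, "Alpha fair coded caching," arXiv:1701.07730, 2017.

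[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[4] A. Destounis, A. Ghorbel, G. S. Paschos, and M. Kobayashi, "Adaptive coded caching for fair delivery over fading channels," arXiv:1802.02895, 2018.

[5] A. Ghorbel, K.-H. Ngo, R. Combes, M. Kobayashi, and S. Yang, "Opportunistic content delivery in fading broadcast channels," arXiv:1702.02179, 2017.

[6] R. Combes, A. Ghorbel, M. Kobayashi, and S. Yang, "Utility optimal scheduling for coded caching in general topologies," arXiv:1801.02594, 2018.

[7] S. Saeedi Bidokhti, M. Wigger, A. Yener, and A. El Gamal, "State-adaptive coded caching for symmetric broadcast channels," arXiv:1802.00319, 2018.

[8] E. Tuncel, "Slepian-Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

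[9] K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca, and A. G. Dimakis, "Finite length analysis of caching-aided coded multicasting," arXiv:1508.05175, 2015.

[10] U. Niesen and M. A. Maddah-Ali, "Coded caching for delay-sensitive content," in *Proc. IEEE ICC*, 2015.

[11] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[12] A. Ghorbel, M. Kobayashi, and S. Yang, "Content delivery in erasure broadcast channels with cache and feedback," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[14] M. Gastpar and E. Sula, "Relaxed Wyner's common information," in *Proc. IEEE ITW*, 2019.

[15] A. Salimi, T. Liu, and S. Cui, "Generalized cut-set bounds for broadcast networks," arXiv:1301.5334, 2013.

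[16] D. Bradac, S. Singla, and G. Zuzic, "(Near) optimal adaptivity gaps for stochastic multi-value probing," in *Proc. APPROX/RANDOM*, 2019.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
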